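# Wide Bottlenecks Are Not Enough for Graph Size Estimation by Crawling

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Wang found that random walk sampling misjudges the size of Web graphs, and they traced the failure to low conductance. We ask whether a better crawler could avoid it. A crawler starts from one seed and may request the neighbours of any node it has seen, with unlimited memory and computation.

For a graph with $N$ nodes and conductance $\Phi$, the number $k=N\Phi$ measures the width of its bottlenecks. The standard hard examples require about $N/\sqrt k$ queries. We prove that no crawler achieves $O(N/k^c)$ for any constant $c>0$, even on graphs of maximum degree four.

If $k\le N^{1/(10\log\log N)}$, estimating the size within a factor of two takes $\Theta(N)$ queries in the worst case. If $k=N^\delta$ with $\delta\le 1/40$, it takes $\Omega(N/k^\eta)$ queries, where $\eta=10\cdot2^{-1/(10\delta)}$. The same bounds hold for drawing one nearly uniform node or edge. For conductance between $N^{-39/40}$ and a small constant, we raise the lower bound for size estimation from $\sqrt N\,\Phi^{-1/2}$ to $\sqrt N\,\Phi^{-0.507}$. An elementary crawler uses $O(\sqrt N/\Phi)$ queries, and the exact exponent remains open.

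The proofs rest on a recursive construction that doubles the width of a graph while making it only marginally easier to search.

## 1. Introduction

The size of a hidden graph can be estimated from repetitions in a sample. Lu and Wang [9] compare three ways of obtaining the sample: random nodes (RN), random edges (RE), and a random walk (RW). On a connected graph of bounded degree, the first two need $O(\sqrt N)$ samples. Many data sources, however, only let a visitor follow links.

In the experiments of [9], RW came close to RE on most social networks and was about ten times less accurate on the four graphs of lowest conductance. The authors attribute this largely to traps, such as a dense piece at the end of a long path. Their data give $N\Phi$ between about 15 and 35 for these four graphs, so the conductance is much nearer to $1/N$ than to a constant.

Such traps need not defeat a crawler. It pays only once for each node, it can abandon a region, and it can use the cycles it has found to decide where to go. A single hidden edge does force a linear search. But if every large part of the graph is attached by many edges, one might expect a small fraction of the graph to suffice for finding them all. This paper shows that the expectation is false.

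**State of the art.** Consider graphs of bounded degree. Ben-Hamou, Oliveira and Peres [3] estimate the size from $O(t_{\rm rel}^{3/4}\sqrt N)$ random walk steps, where $t_{\rm rel}=O(\Phi^{-2})$ is the relaxation time. They prove this optimal for estimators that see only random walk trajectories. For arbitrary crawlers, Kanade, Mallmann-Trenn and Verdugo [6] prove a birthday bound of $\Omega(\sqrt N)$ and describe the linear cost of one hidden edge.

The best lower bound in terms of conductance that we know comes from subdividing the edges of a random expander, a construction used in [3]. It is

$$\Omega\big(\sqrt{N/\Phi}\big)=\Omega\big(N/\sqrt k\big),\qquad k=N\Phi. \tag{1}$$

This bound is linear only when $k$ is bounded.

**Our contribution.** The results below hold for all adaptive randomized crawlers, with a worst-case graph and seed.

- *When is exhaustive counting optimal?* Up to a constant factor, whenever $k\le N^{1/(10\log\log N)}$. This is larger than every power of $\log N$. A crawler with small error probability must query almost all the nodes of some graph in this range (Corollary 1).

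- *Does polynomial width give a fixed power saving?* It does not. For $k=N^\delta$ with $\delta\le1/40$, the saving is $O(k^\eta)$, where $\eta$ is exponentially small in $1/\delta$ (Theorem 1).

- *Is (1) the right answer at higher conductance?* It is not. For $\Phi$ between $N^{-39/40}$ and a small constant, $\Omega(\sqrt N\,\Phi^{-0.507})$ queries are needed (Theorem 2).

- *Can a crawler imitate RN or RE sampling?* The bound of Theorem 1 applies to producing a single sample. On graphs of unrestricted degree, it also applies to connecting two nodes that are joined by $k$ edge-disjoint paths, even when crawling from both ends (Corollary 2).

## 2. The Background

### 2.1. Crawlers and Conductance

A *crawler* is a randomized algorithm that is given the name of a seed node. A *query* to a node returns the names of its neighbours. Only the seed and nodes named in earlier answers can be queried, so the queried nodes always form a connected set. In a multigraph, the answer includes edge multiplicities. We assume that no node is queried twice.

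For a node set $S$, let $\operatorname{vol}(S)$ be the sum of its degrees and $\partial S$ the set of edges leaving it. The conductance of the graph is

$$\min_{\emptyset\ne S\subsetneq V}\frac{|\partial S|}{\min\{\operatorname{vol}(S),\operatorname{vol}(V\setminus S)\}}.$$

Let $\mathcal G(N,\Phi)$ be the class of connected simple graphs with at most $N$ nodes, maximum degree at most four, and conductance at least $\Phi$. An estimate is *correct* if it lies in $[|V|/2,\,2|V|]$.

Define $Q(N,\Phi)$ as the least worst-case expected number of queries of a crawler that is correct with probability at least $2/3$ on every graph in $\mathcal G(N,\Phi)$, from every seed. The crawler knows $N$ and $\Phi$. Clearly $Q(N,\Phi)\le N$, and $Q$ is nonincreasing in $\Phi$. Logarithms are to base two.

Table 1: Summary of notation

| Notation | Meaning | Value |
|---|---|---|
| $k$ | bottleneck width | $N\Phi$ |
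| $r,\ell,L$ | parameters of the construction | $r\ge8,\ \ell\ge1,\ L\ge0$ |
| $K$ | number of sub-blocks of a block | $r^8$ |
| $\beta$ | loss per level | $4/r$ |
| $M_j$ | edges in a block of level $j$ | at most $(\ell+2)K^j$ |
| $C_j$ | search cost of a block of level $j$ | $\ell K^j(1-\beta)^j$ |
| $X$ | number of path nodes queried | |
| $Y$ | fraction of hubs queried | |

### 2.2. Illustrating Examples

The examples here are for orientation and are not used in the proofs.

Join two nodes by $k$ disjoint paths of length $N/k$. A random walk is slow on this graph, but a crawler follows one path and pays $N/k$.

Next take a random cubic graph on $k$ nodes and replace every edge by a path of length $N/k$. A crawler must traverse about $\sqrt k$ paths before it sees a cycle. This gives (1). In both examples, the crawler gains from the width by ignoring most routes.

Our construction removes this gain. Let a node have many outgoing paths, and attach each of its children to the far ends of two random paths. A crawler that ignores a fraction $z$ of the paths loses a child with probability about $z^2$.

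Arrange such nodes in a random tree of depth $r^2$, with one child per node on average. To reach a substantial part of the tree, the crawler needs $z=O(1/r)$. It cannot tell where it has lost a child, because childless nodes are common. Thus the width is two, yet only an $O(1/r)$ fraction of the paths can be ignored. We then use the entire tree in place of a path, and repeat.

### 2.3. Related Work

Katzir, Liberty and Somekh [7] analysed size estimation from degree-proportional samples. Chierichetti and Haddadan [4] study our query model and prove lower bounds of order $t_{\rm mix}d_{\rm avg}$, the product of mixing time and average degree. Ben-Eliezer, Eden, Oren and Fotakis [2] show experimentally that crawlers exploiting a core and its periphery can greatly outperform random walks.

Several ingredients of our construction are classical. Hiding a large part of a tree at a random place appears in Stockmeyer's lower bound for tree size estimation [13]. Alternating parallel and series connections to control a failure probability goes back to Moore and Shannon [10]. Recursive lower bounds for randomized queries appear in Saks and Wigderson [12]. Our random tree is the Wright–Fisher genealogy, and we reduce degrees with expanders as in [11].

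The new step is Lemma 4. It shows that the width can be doubled any number of times, with only a factor $1-\beta$ lost in relative search cost at each doubling.

## 3. Graphs That Resist Crawling

### 3.1. The Construction

Fix integers $r\ge8$ and $\ell\ge1$, and put $K=r^8$ and $\beta=4/r$. A *block* is a random multigraph with a *root* and a set of *hubs*.

A block of level 0 is a path from the root to a single hub. Its $\ell$ interior nodes are called *path nodes*. A block of level $j\ge1$ is built as follows.

1. Take a root and $r^6$ hubs. Arrange the hubs in $r^2$ layers of $r^4$ each.
2. Make each hub $u$ the common root of $r^2$ independent blocks of level $j-1$. These are the *sub-blocks* of $u$, and their hubs are the *sub-hubs* of $u$.
3. Join each hub of layer 1 to the root by $2^j$ parallel edges.
4. A *slot* of layer $i$ is an ordered pair of sub-hubs lying in two different sub-blocks of the same hub of layer $i$. Each hub $v$ of layer $i+1$ independently chooses a uniformly random slot of layer $i$. Join $v$ to each member of its slot by $2^{j-1}$ parallel edges.

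The edges added in steps 3 and 4 are *links*. The hub that owns the slot of $v$ is the *parent* of $v$. Every node has a fixed name recording its position in the construction. Only the choices of slots are random, and everything else may be known to the crawler.

Two separation properties follow from the construction.

- **(S1)** Every path from the root to a sub-hub of $u$ passes through $u$.
- **(S2)** Every path from the root to a hub $v$ beyond layer 1 passes through a member of the slot of $v$.

A block of level $j$ contains $K^j$ blocks of level 0. Its number of links, over all levels, is

$$\sum_{i=1}^jK^{j-i}r^6\,2^i\le 4K^j/r^2\le K^j. \tag{2}$$

Its number of edges $M_j$ is therefore deterministic and at most $(\ell+2)K^j$.

### 3.2. Conductance

**Lemma 1 (Width).** *In every block of level $j$:*

*(a) each hub is joined to the root by $2^j$ edge-disjoint paths;*

*(b) each set $S$ avoiding the root satisfies $\operatorname{vol}(S)\le\Lambda_j|\partial S|$, where $\Lambda_j=2M_j/2^j$.*

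*Proof.* Both claims are clear for $j=0$. Let $j\ge1$.

For (a), consider a hub $v$ with parent $u$. By induction, each of the two sub-blocks used by $v$, together with its links to $v$, supplies $2^{j-1}$ edge-disjoint paths from $u$ to $v$. The two families share no edge. Deleting fewer than $2^j$ edges therefore separates no hub from its parent, and no hub of layer 1 from the root. Menger's theorem gives (a).

For (b), suppose first that $S$ contains a hub. Then $|\partial S|\ge2^j$ by (a), while $\operatorname{vol}(S)\le2M_j$. Otherwise $S$ avoids the root of every sub-block, and each link of level $j$ that touches $S$ belongs to $\partial S$. Apply the induction hypothesis in each sub-block and use $\Lambda_j\ge\Lambda_{j-1}\ge1$. ∎

To obtain simple graphs of bounded degree, we use a standard fact. There is an absolute constant $\alpha\in(0,1]$ such that, for every $d\ge1$, some simple graph on $d$ nodes has maximum degree at most three and satisfies $|\partial S|\ge\alpha|S|$ whenever $|S|\le d/2$. Fix one such graph for each $d$.

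The *expanded graph* of one of our multigraphs is obtained by replacing each node of degree $d$, other than a path node, by this graph on $d$ nodes. We call the replacement a *cloud*. Each cloud node carries one of the original edges, and is named by the original node and that edge. The expanded graph is simple and has maximum degree at most four.

By (2), the expanded graph of a level-$L$ block has a deterministic number of nodes, between $\ell K^L$ and $(\ell+4)K^L$. It has at most $(\ell+8)K^L$ edges.

**Lemma 2 (Degree reduction).** *If the multigraph has conductance at least $\varphi$, its expanded graph has conductance at least $\alpha\varphi/12$. A crawler on the expanded graph can be simulated by a crawler on the multigraph that queries the same path nodes, and queries any other node exactly when its cloud is first queried.*

*Proof.* Take a cut with $x$ edges in the expanded graph, and move each cloud entirely to its majority side. At most $x/\alpha$ nodes move. The result is a cut of the multigraph with at most $2x/\alpha$ edges. One of its sides has volume at most $2x/(\alpha\varphi)$, and so corresponds to at most that many expanded nodes. Since $\varphi\le1$, one side of the original cut has at most $3x/(\alpha\varphi)$ nodes. Its volume is at most four times that number.

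For the simulation, the list of edges at a node determines every answer inside its cloud. A new cloud can be entered only across an original edge whose other end has been queried. ∎

### 3.3. The Cost of Crawling a Block

Run any crawler from the root of a random block. Let $X$ be the number of path nodes it queries and $Y$ the fraction of hubs it queries. Expectations are over both the block and the crawler's coins.

For a hub $u$ of a block of level $j\ge1$, let $z_u$ be the fraction of its sub-hubs that are never queried. The next lemma bounds the total work left undone at the hubs that the crawler reaches.

**Lemma 3 (Little can be skipped).** *For every $j\ge1$ and every crawler,*

$$\mathbb E\Big[\frac1{r^6}\sum_{u\text{ queried}}z_u\Big]\le\frac{\sqrt3}{r}.$$

*Proof.* Fix a layer $i<r^2$. Condition on all randomness except the slots chosen by the hubs of layer $i+1$.

At any time, call a slot of layer $i$ *clean* if neither member has been queried. Call a hub of layer $i+1$ *hidden* if its slot is clean. By (S2), a hidden hub has not been queried. Let $\mu$ be the fraction of slots that are clean, and $U$ the fraction of hubs of layer $i+1$ that are hidden. Initially $\mu=U=1$.

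Include in the history the slot of every hub that is no longer hidden. About a hidden hub, the answers reveal only that its slot is clean. Given the history, the slots of the hidden hubs are therefore independent and uniform among the clean slots.

The history determines the next query, and hence the next value $\mu'=p\mu$. (Take $p=1$ if $\mu=0$.) Each hidden hub stays hidden independently with probability $p$. Conditionally on the history,

$$\mathbb E[\mu'-U']=p(\mu-U),\qquad \operatorname{var}(U')=\frac{Up(1-p)}{r^4}\le\frac{\mathbb E[U-U']}{r^4}.$$

Thus each query increases $\mathbb E(\mu-U)^2$ by at most $\mathbb E[U-U']/r^4$. The decrements of $U$ sum to at most one. When the crawler stops, we have $\mathbb E(\mu-U)^2\le r^{-4}$, and hence

$$\mathbb E\mu\le\mathbb EU+r^{-2}. \tag{3}$$

We now bound the final value of $\mu$ from below. Let $u$ be a hub of layer $i$ and put $b=r^2$. Let $y_1,\dots,y_b$ be the fractions of unqueried hubs in its sub-blocks, whose mean is $z_u$. The fraction of its slots that are clean is

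$$\frac{(\sum_s y_s)^2-\sum_s y_s^2}{b(b-1)}\ge z_u^2-r^{-2}.$$

By (S1), $z_u=1$ if $u$ is not queried. Let $A_i$ be the fraction of hubs queried in layer $i$, and put

$$Z_i=\frac1{r^4}\sum_{\substack{u\text{ in layer }i\\ u\text{ queried}}}z_u^2.$$

Then $\mu\ge1-A_i+Z_i-r^{-2}$ and $U\le1-A_{i+1}$. Substituting in (3) and removing the conditioning gives

$$\mathbb EZ_i\le\mathbb EA_i-\mathbb EA_{i+1}+2r^{-2}.$$

In the last layer, $Z_i\le A_i$. Summing over all $r^2$ layers yields $\sum_i\mathbb EZ_i\le3$, that is,

$$\mathbb E\Big[\frac1{r^6}\sum_{u\text{ queried}}z_u^2\Big]\le\frac3{r^2}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4 (Search cost).** *For every $j\ge0$ and every crawler started at the root of a level-$j$ block,*

$$\mathbb EX\ge C_j(\mathbb EY-\beta),\qquad C_j=\ell K^j(1-\beta)^j.$$

*Proof.* For $j=0$ we have $X\ge\ell Y$. Let $j\ge1$.

For a sub-block $B$, let $X_B$ and $Y_B$ be the corresponding quantities inside $B$, and let $I_B$ indicate that its root is queried. Call $B$ a *host* if it contains a member of a slot chosen at level $j$. There are at most $2r^6$ hosts.

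Fix $B$ and condition on all randomness outside it, including the level-$j$ slots and the crawler's coins. This determines whether $B$ is a host. It also determines $I_B$, because no answer depends on the random choices inside $B$ before its root is queried. Those choices retain their original distribution.

If $B$ is not a host, it meets the rest of the graph only at its root, and all answers outside $B$ are fixed by the conditioning. When $I_B=1$, the queries inside $B$ therefore form a crawler on a level-$(j-1)$ block. When $I_B=0$, we have $X_B=Y_B=0$. The induction hypothesis gives

$$\mathbb EX\ge C_{j-1}\,\mathbb E\sum_{B\text{ not a host}}(Y_B-\beta I_B)\ge C_{j-1}\Big(\mathbb E\sum_B(Y_B-\beta I_B)-2r^6\Big).$$

Now

$$\sum_BI_B=KY,\qquad \sum_BY_B=r^2\sum_{u\text{ queried}}(1-z_u).$$

By Lemma 3,

$$\mathbb EX\ge KC_{j-1}\Big((1-\beta)\,\mathbb EY-\frac{\sqrt3}r-\frac2{r^2}\Big).$$

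For $r\ge8$ we have $\sqrt3/r+2/r^2\le2/r\le\beta(1-\beta)$. The right side is thus at least $K(1-\beta)C_{j-1}(\mathbb EY-\beta)$. ∎

The additive term $\beta$ does not grow with the level. It is charged only to sub-blocks whose roots are reached, and so it becomes a multiplicative loss at the next level.

**Lemma 5 (Finding a secret hub).** *Choose a hub $a$ of a level-$L$ block uniformly and independently, and attach any graph at $a$. Let $\gamma>0$. The probability that a crawler from the root queries $a$, having queried at most $\gamma C_L$ path nodes before it, is at most $\beta+\gamma$.*

*Proof.* Run the crawler on the block with nothing attached, and stop it before it exceeds $\gamma C_L$ path queries. This run is independent of $a$, so it queries $a$ with probability $\mathbb EY\le\beta+\gamma$, by Lemma 4. The real run agrees with it until it stops or queries $a$. ∎

## 4. Consequences for Size Estimation

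### 4.1. When Conductance Is Low

**Theorem 1.** *There is an absolute constant $k_0$ with the following property. If $k=N^\delta\ge k_0$ and $0<\delta\le1/40$, then*

$$Q(N,k/N)\ge\frac{N}{72\,k^{\eta}},\qquad \eta=10\cdot2^{-1/(10\delta)}.$$

*In particular, there is no constant $c>0$ for which $Q(N,\Phi)=O\big(N/(N\Phi)^c\big)$, even up to logarithmic factors.*

*Proof.* Take a level-$L$ block and a uniformly random hub $a$. Form a second multigraph by making $a$ the root of four further level-$L$ blocks. Let $G$ and $G'$ be the two expanded graphs, with the same seed in the cloud of the original root. Then $G'$ has exactly five times as many nodes as $G$.

*Conductance.* Let $S$ avoid the root of the larger multigraph. If $S$ contains a hub of any of the five blocks, then $|\partial S|\ge2^L$ and $\operatorname{vol}(S)\le10M_L$. Otherwise Lemma 1(b) applies in each block. In both cases $\operatorname{vol}(S)\le5\Lambda_L|\partial S|$. One side of every cut avoids the root. By Lemmas 1 and 2, both $G$ and $G'$ have conductance at least

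$$c_0\,2^L/(\ell K^L)$$

for an absolute constant $c_0\in(0,1]$.

*Parameters.* Put

$$L=\lceil\log(k/c_0)\rceil,\qquad r=\lfloor N^{1/(9L)}\rfloor,\qquad \ell=\lfloor N/(5K^L)\rfloor-4.$$

For large $k_0$ we have $L\le1.1\log k$, so $N^{1/(9L)}\ge2^{1/(10\delta)}\ge16$. Hence

$$r\ge16,\qquad \beta\le\tfrac14,\qquad r\ge\tfrac{15}{16}\,2^{1/(10\delta)}.$$

Also $K^L\le N^{8/9}$ and $N\ge k_0^{40}$. For large $k_0$ this gives $\ell\ge1000$ and $\ell K^L\ge N/6$. Both graphs have at most $5(\ell+4)K^L\le N$ nodes and conductance at least $k/N$.

Since $1-\beta\ge4^{-\beta}$, we have $(1-\beta)^L\ge2^{-8L/r}\ge k^{-\eta}$. Therefore

$$C_L\ge\ell K^Lk^{-\eta}\ge\frac N{6k^\eta}. \tag{4}$$

*Queries.* Suppose that a crawler errs with probability at most $\rho$ on every graph of $\mathcal G(N,k/N)$. No estimate is correct for both $G$ and $G'$. With the same coins, the runs on $G$ and $G'$ agree unless the cloud of $a$ is queried. The run on $G$ is independent of $a$, so this happens with probability $\mathbb EY$. Hence $\mathbb EY\ge1-2\rho$. By Lemmas 2 and 4, the expected number of queries on $G$ is at least

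$$C_L(1-2\rho-\beta). \tag{5}$$

Take $\rho=1/3$ and use (4). For the last assertion, fix $\delta$ so small that $\eta<c$. ∎

**Corollary 1.** *Let $N$ be sufficiently large and $\Phi\le N^{-1+1/(10\log\log N)}$. Then*

$$N/100\le Q(N,\Phi)\le N.$$

*Moreover, suppose that a crawler errs with probability at most $\rho$ on $\mathcal G(N,\Phi)$. Then on some graph of this class with at least $N/6$ nodes, from some seed, it queries an expected fraction at least $1-2\rho-o(1)$ of the nodes.*

*Proof.* It suffices to treat $\delta=1/(10\log\log N)$. Then $\eta=10/\log N$ and $k^\eta=2^{10\delta}=1+o(1)$. Also $\beta\to0$ and $\ell\to\infty$, so $G$ has $(1+o(1))\ell K^L$ nodes. Apply Theorem 1, (4) and (5). ∎

On these same graphs, $O(\sqrt N)$ RN or RE samples give a correct estimate [7, 9].

**Remark.** The long paths are only padding. Take $\ell=1$, fix $r\ge16$, and put $p=\log K$. The induction in Lemma 1(b), with $x^p+y^p\le(x+y)^p$, gives $\operatorname{vol}(S)\le6|\partial S|^p$ in one block and $\operatorname{vol}(S)\le30|\partial S|^p$ in the five-block multigraph. The rounding in Lemma 2 then shows that, in $G$ and $G'$, every set $S$ of at most half the nodes has $\Omega(|S|^{1/p})$ outgoing edges. Thus bottlenecks are polynomially wide at every scale, and (5) still gives $\Omega(|V|^{1-8/(pr)})$ queries.

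### 4.2. Imitating RN and RE Sampling

**Corollary 2.** *Let $N$, $k$ and $\eta$ be as in Theorem 1. Each of the following tasks requires $\Omega(N/k^\eta)$ expected queries in the worst case.*

*(a) On graphs of $\mathcal G(N,k/N)$, return a queried node, or an edge with a queried endpoint, whose law is within total variation distance $1/10$ of uniform. The bound holds even if the number of nodes is known.*

*(b) In a simple graph with at most $N$ edges and unrestricted degrees, let two given nodes be joined by $k$ edge-disjoint paths. Crawling from both nodes, discover a path between them with probability at least $2/3$.*

*Proof.* Use the parameters of Theorem 1.

For (a), use $G'$, whose size is deterministic. The four added blocks contain $4\ell K^L$ path nodes, and $4(\ell-1)K^L$ edges between path nodes. As $\ell\ge1000$, these are at least a $0.79$ fraction of all nodes and of all edges, respectively. The sampler must therefore query the cloud of $a$ with probability at least $2/3$. By Lemma 5, it does so within $C_L/12$ path queries with probability at most $1/3$. Its expected cost is at least $C_L/36$.

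For (b), take two independent level-$L$ blocks rooted at the given nodes. Choose a uniform hub in each, and join the two hubs by $2^L\ge k$ parallel edges. Subdivide these edges and all links once. The graph is simple and has at most $N$ edges, and Lemma 1(a) supplies the disjoint paths. Subdivision nodes reveal nothing beyond the corresponding multigraph answers.

Discovering a path requires querying a chosen hub. Run the crawler on the two unjoined blocks, stopping it before it exceeds $C_L/12$ path queries. By Lemma 4, applied to each block, it queries a chosen hub with probability at most $2\beta+1/12\le7/12$. The real run therefore exceeds this budget with probability at least $1/12$.

Both claims now follow from (4). ∎

### 4.3. When Conductance Is Higher

Blocks can replace the long paths in the example behind (1). This carries the improvement over to graphs that mix much faster.

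**Theorem 2.** *There are absolute constants $c,c_1>0$ such that, for $N^{-39/40}\le\Phi\le c_1$,*

$$Q(N,\Phi)\ge c\sqrt N\,\Phi^{-0.507}.$$

For comparison we record an upper bound. It is a direct application of random walk tours from a super-node, as used by Avrachenkov, Ribeiro and Sreedharan [1].

**Proposition 1.** *For $0<\Phi\le1$, we have $Q(N,\Phi)=O(\sqrt N/\Phi)$.*

Both proofs are in the Appendix.

## 5. Discussions and Conclusions

Low conductance can defeat every method that reaches nodes by following links, even when bottlenecks are far wider than a single edge. Up to width $N^{1/(10\log\log N)}$, a conductance guarantee gives no more than a constant-factor improvement over exhaustive counting. Polynomial width does not guarantee a saving by any fixed power of the width. The advantage of RN and RE access over crawling can therefore be quadratic even when every balanced cut has more than polylogarithmically many edges.

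Lu and Wang suggest that structure generated by programs is what makes the Web hard for random walks. Our graphs show that a short recursive program can obstruct all crawlers. The statements are asymptotic and worst-case, however. We have not optimized the constants, and they give no numerical prediction for the datasets of [9].

We have not determined $Q(N,\Phi)$ in every range. It is linear for $\Phi\le N^{-1+1/(10\log\log N)}$ and is $o(N)$ for $\Phi\gg N^{-1/2}$. Whether $\Phi=N^{\delta-1}$ permits $o(N)$ queries for every fixed $\delta>0$ remains open. In the range of Theorem 2, the best exponent $\theta$ in a bound $O(\sqrt N\,\Phi^{-\theta})$ lies between $0.507$ and $1$. The natural value $1/2$ is excluded, and the true value is unknown.

## 6. Appendix: Proofs of Theorem 2 and Proposition 1

### 6.1. Proof of Theorem 2

We use a consequence of Friedman's theorem [5]. The union of three independent uniform perfect matchings on an even number $h$ of nodes has second adjacency eigenvalue at most $2.9$, with probability tending to one as $h\to\infty$. On this event, every set $A$ of at most $h/2$ nodes has at least $|A|/20$ outgoing edges.

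*The graphs.* Take $r=32$ and $\ell=1$, so that $K=2^{40}$ and $\beta=1/8$. Call the union of the matchings the *base*.

Make each base node the root of three independent level-$L$ blocks, one for each matching. In each block choose a uniform hub, called its *exit*. For each base edge, join the two corresponding exits by $2^L$ parallel edges. The base edges themselves are not kept. The expanded graph has $h\nu$ nodes, where $\nu\le18K^L$ is deterministic. We compare bases with $h$ and $5h$ nodes. The seed lies in the cloud of a base node.

*Conductance.* Suppose that the base has the expansion above. Given a cut of the multigraph, let $S$ be a side whose set $A$ of base nodes contains at most half of them.

By Lemma 1(a), each base edge leaving $A$ contributes at least $2^L$ edges to $\partial S$, and these contributions are disjoint. Thus $|\partial S|\ge2^L|A|/20$. The blocks rooted in $A$, with the edge ends added at their exits, have total volume

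$$3|A|(2M_L+2^L)=O(\Lambda_L|\partial S|).$$

In every other block, Lemma 1(b) applies. If the exit of such a block is in $S$, its extra volume $2^L$ is at most the number of boundary edges inside that block. Hence $\operatorname{vol}(S)=O(\Lambda_L|\partial S|)$. By Lemma 2, the expanded graph has conductance at least $c_12^{-39L}$, for every sufficiently small constant $c_1$.

Choose the largest $L\ge0$ with $c_12^{-39L}\ge\Phi$, and the largest even $h$ with $5h\nu\le N$. Since

$$N\ge\Phi^{-40/39}\ge c_1^{-40/39}K^L,$$

we can make $h$ exceed any required absolute constant by decreasing $c_1$. Also $h=\Omega(N/K^L)$. Each of the two random graphs belongs to $\mathcal G(N,\Phi)$ with probability at least $0.99$.

*Many base edges must be crossed.* Take a correct crawler with worst-case expected cost $q$ on the class, and stop it before it exceeds $100q$ queries. On graphs of the class, this reduces its success probability by at most $0.01$. Simulate it on the multigraph as in Lemma 2.

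A base edge is *crossed* when either of its exits is first queried. Let $T$ be the number of crossed base edges, and put $t=\lfloor\sqrt h/10\rfloor$.

For both sizes, name the base nodes by uniformly random distinct elements of $\{1,\dots,5h\}$. Name every other node by its base node, its matching and its position in its block. Reveal a matching edge only when it is crossed.

At each of the first $t$ crossings, the partner is a previously met base node with probability at most $t/(h-2t)$. Otherwise it has a uniform unused name and fresh blocks, whichever size is used. The two runs can therefore be coupled to agree until a $(t+1)$-st crossing is attempted, except with probability $2t^2/(h-2t)\le0.03$.

Consider the event that the crawler returns a value at most $2h\nu$ and has $T\le t$. For the larger base, its probability is at most $1/3+0.01$. For the smaller base, it is at least $2/3-0.02-\Pr(T>t)$. It follows that, for the smaller base,

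$$\Pr(T>t)\ge\tfrac14,\qquad \mathbb ET\ge\sqrt h/40. \tag{6}$$

*Crossings are expensive.* Charge each crossing to the block whose exit was queried first. Call the charge *cheap* if at most $C_L/8$ path nodes of that block had been queried by then. At most $800q/C_L$ charges are not cheap.

Fix a block $B$, and condition on all randomness other than its internal slots and its exit. This determines whether its root is queried before its base edge is crossed. If it is not, $B$ is not charged. If it is, then until the crossing the crawler explores $B$ only from its root. By Lemma 5, $B$ receives a cheap charge with probability at most $\beta+1/8=1/4$.

At most $1+T$ base nodes are queried, and each is the root of three blocks. Summing over blocks,

$$\mathbb ET\le\tfrac34(1+\mathbb ET)+800q/C_L.$$

Together with (6), and with $h$ large, this gives

$$q=\Omega\big(C_L\sqrt h\big)=\Omega\big((7/8)^L\,2^{20L}\sqrt N\big).$$

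Finally, $2^{39L}=\Theta(1/\Phi)$ and $(20+\log(7/8))/39>0.507$. ∎

### 6.2. Proof of Proposition 1

Use breadth-first search to find a set $R$ of $m=\lceil\sqrt N/\Phi\rceil$ nodes. If the search ends first, the size is known exactly. Otherwise add an auxiliary node $o$ adjacent to all of $R$, and let $d'(v)\le5$ denote the new degree of $v\in V$.

Run a random walk from $o$ until it returns. Let $H$ be the sum of $m/d'(v)$ over its visits to nodes $v\in V$. The expected number of visits to $v$ is $d'(v)/m$. Thus $\mathbb EH=|V|$, and the tour costs at most $5N/m$ queries in expectation.

Let $\mathcal L$ be the matrix with quadratic form

$$\langle g,\mathcal Lg\rangle=\sum_{uv\in E}(g(u)-g(v))^2+\sum_{v\in R}g(v)^2.$$

A walk from $u$ visits $v$ an expected $\mathcal L^{-1}(u,v)\,d'(v)$ times before reaching $o$. Expanding $H^2$ over ordered pairs of visits gives

$$\mathbb EH^2\le2m\langle\mathbf 1,\mathcal L^{-1}\mathbf 1\rangle=2|V|^2\max_{g\ne0}\frac{m\bar g^2}{\langle g,\mathcal Lg\rangle},$$

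where $\bar g$ is the mean of $g$ over $V$. Cheeger's inequality [8], with all degrees at least one, gives

$$\sum_v(g(v)-\bar g)^2\le2\Phi^{-2}\sum_{uv\in E}(g(u)-g(v))^2.$$

Hence

$$m\bar g^2\le2\sum_{v\in R}g(v)^2+2\sum_v(g(v)-\bar g)^2\le4\Phi^{-2}\langle g,\mathcal Lg\rangle,$$

and $\mathbb EH^2\le8|V|^2/\Phi^2$. By Chebyshev's inequality, the mean of $\lceil96/\Phi^2\rceil$ independent tours is correct with probability at least $2/3$. The expected total cost is $m+O(N/(m\Phi^2))=O(\sqrt N/\Phi)$. ∎
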